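# Tensor Reduction Along the Data Index – Nearly Optimal Coresets for D-1 Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

D-1 tensor factorization projects every image or video of a collection onto subspaces of sizes $k_1,\dots,k_d$ and leaves the data index uncompressed. We ask how many data items are needed to determine its squared reconstruction error. We prove that every collection has a weighted subset of $O(K\varepsilon^{-2}\log^6(2K/\varepsilon))$ items that preserves this error within a factor $1\pm\varepsilon$, simultaneously for all subspaces with $k_1+\dots+k_d\le K$. The constant is absolute: it does not depend on the data, the image size or the tensor order. Treating the items as vectors gives a size proportional to the product of the $k_i$ instead of their sum. For $\varepsilon\le1/12$ we show that $(K-d)/(200\varepsilon^2)$ items can be necessary, so the size is optimal up to logarithms when $K\ge2d$. The subset is found by a randomized procedure based on mode covariance matrices.

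## 1. Introduction

Collections of images and videos are often compressed by one projection in each spatial or temporal direction. Examples are 2DPCA [21], GLRAM [22], 2DSVD [7] and multilinear PCA [16]. Ding, Huang and Luo [6] studied this model as *D-1 factorization*. They bounded its optimal error by the eigenvalues arising in a 3-step procedure, now known as sequentially truncated HOSVD [20], and proposed the bounds for choosing subspace sizes. Such procedures are in general accurate only up to the number of compressed modes; for Tucker decomposition, Fahrbach and Ghadiri [8] showed that this factor is tight.

For PCA a much more precise summary exists. A weighted subset of $O(k/\varepsilon^2)$ data points, called a *coreset*, gives the error of every $k$-dimensional subspace within $1\pm\varepsilon$ [4]. See also [2, 5, 10], and [15] for other powers of the distance. Applied to vectorized tensors, this gives $O(k_1k_2\cdots k_d/\varepsilon^2)$ items, which is exponential in the order. Sensitivity sampling [9] multiplies the total sensitivity by a dimension bound for the queries, and the number of parameters of the subspaces is already quadratic in their sizes. Sketches that preserve the projection costs of each unfolding [11] control the single-mode errors, which determine the joint error only up to a factor $d$. To our knowledge, no coreset of size nearly linear in $k_1+\dots+k_d$ was known, even for images ($d=2$).

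This paper makes three contributions.

1) We construct coresets for D-1 factorization whose size is nearly linear in the sum of the subspace sizes, with no further dependence on the order.

2) We prove a lower bound that matches up to logarithms for every core shape other than $(1,\dots,1)$.

3) We give a concentration inequality over all products of subspaces, in which a $k$-dimensional subspace costs about as much as a $k$-element set costs in a union bound.

The first result has a combinatorial special case. If the items are basis tensors and the subspaces are coordinate subspaces, the error counts the hyperedges that meet a vertex set. The absence of a factor $d$ then corresponds to the removal of the hyperedge size from hypergraph sparsification, achieved for cuts by Chen, Khanna and Nagda [3].

Several ingredients come from earlier work. Ridge leverage scores and the head–tail split are from [4, 5], and shrinking a covariance instead of truncating it is the idea of Frequent Directions [14]. Repeated random halving follows Talagrand [18]. The states in §4 are the standard quasi-free fermionic states [17]. Lifting a nonlinear problem to matrices of exponential size is familiar from quantum arguments for codes [13], and it appears in sparsification in [1].

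## 2. Error analysis of data reduction

### 2.1. 2D tensor: PCA

For vectors $x_1,\dots,x_n$, the theorem of [4] provides weights $w_\ell\ge0$, only $O(k/\varepsilon^2)$ of them nonzero, such that
$$\sum_\ell w_\ell\|x_\ell-Px_\ell\|^2=(1\pm\varepsilon)\sum_\ell\|x_\ell-Px_\ell\|^2$$
for all orthogonal projectors $P$ of rank $k$. We seek the corresponding statement for tensors.

### 2.2. Tensors of any order

A data set is a list $X=(X_1,\dots,X_n)$ of tensors in $H_0\otimes H_1\otimes\dots\otimes H_d$, where the $H_i$ are finite-dimensional real Euclidean spaces. Modes $1,\dots,d$ are compressed. The mode $H_0$ is never compressed; it is one-dimensional in ordinary D-1 factorization, and it allows us to include 2DPCA.

An operator on one mode acts as the identity on the others. Operators act on data sets item by item, and $\|X\|^2=\sum_\ell\|X_\ell\|^2$. Given operators $A_i$ on $H_i$, we write $A_S=\bigotimes_{i\in S}A_i$ for $S\subseteq\{1,\dots,d\}$, and similarly $A_{<i}$, $A_{>i}$ and $A_{\ne i}$. The covariance matrix $\Sigma_i(X)$ is the mode-$i$ unfolding of $X$ times its transpose, so $\operatorname{tr}(A_i\Sigma_i(X))=\langle X,A_iX\rangle$.

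A *product projector* is $P=P_1\otimes\dots\otimes P_d$, where the $P_i$ are orthogonal projectors. We always write $Q_i=I-P_i$. The reconstruction error of a data set, or of a single item, is
$$J(X,P)=\|(I-P)X\|^2 .$$
This is the D-1 objective with optimal cores. We will use
$$I-P=\sum_iQ_iP_{>i}=\sum_{S\neq\emptyset}Q_SP_{S^c},\qquad \operatorname{tr}(Q_i\Sigma_i(X))\le J(X,P).\tag{1}$$
For an integer $K\ge d$, let $\mathcal P_K$ be the set of nonzero product projectors with $\sum_i\operatorname{rank}P_i\le K$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. For every data set $X$, every $K\ge d$ and every $0<\varepsilon\le1/2$, there are weights $w_\ell\ge0$, of which at most*
$$n_0=C_0\,K\varepsilon^{-2}\log^5(2K)\log(2K/\varepsilon)$$
*are nonzero, such that*
$$(1-\varepsilon)J(X,P)\le\sum_\ell w_\ell J(X_\ell,P)\le(1+\varepsilon)J(X,P)\tag{2}$$
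*for all $P\in\mathcal P_K$. The algorithm of §5.1 finds such weights with probability at least $9/10$.*

**Theorem 2** *Let $k_1,\dots,k_d\ge1$ and $0<\varepsilon\le1/12$. There is a data set for which any nonnegative weights satisfying Eq.(2) for all $P$ of ranks $(k_1,\dots,k_d)$ have at least $\sum_i(k_i-1)/(200\varepsilon^2)$ nonzero entries.*

**Remark 1** *For one fixed shape, put $m=\sum_i(k_i-1)$. Merging all modes with $k_i=1$ into one mode of rank one only enlarges the family of projectors, so Theorem 1 applies with $K\le2m+1$. For $m\ge1$ and $\varepsilon\le1/12$, the worst-case coreset size is therefore $m/\varepsilon^2$ up to a factor $O(\log^6(2m/\varepsilon))$.*

The proof of Theorem 1 has three parts.

A) We replace the projectors of the 3-step procedure by ridge filters. This decomposes the data into scales and gives every item an importance score (§3).

B) We represent subspaces by states on exterior algebras. The error becomes linear in the state, with a variance bound free of $d$ (§4).

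C) We apply B) at each scale of A) to show that items of small score can be deleted or doubled at random (§5).

## 3. A ridge version of the 3-step procedure

### 3.1. The sweep

Fix a data set $X$ and $\lambda>0$. For $i=1,\dots,d$ in turn, define
$$F_i=\Sigma_i(T_{<i}^{1/2}X),\qquad T_i=F_i(F_i+\lambda I)^{-1}.\tag{3}$$
With leading eigenprojectors in place of the $T_i$, the matrices $F_1,F_2,F_3$ would be the matrices $F,G,H$ of [6]. Put
$$T=\bigotimes_iT_i,\quad D=\sum_i\operatorname{tr}T_i,\quad r_\ell=\langle X_\ell,(I-T)X_\ell\rangle,\quad F_{i\ell}=\Sigma_i(T_{<i}^{1/2}X_\ell).$$

**Lemma 3** *Let $P$ be any product projector and let $J=J(X,P)$.*

*(a) $\sum_\ell r_\ell=\lambda D$.*

*(b) $F_{i\ell}$, $F_i$ and $T_i$ are nonincreasing in $\lambda$ in the semidefinite order. We have $F_i\preceq\Sigma_i(X)$, with equal ranges, and $D\to\sum_i\operatorname{rank}\Sigma_i(X)$ as $\lambda\to0$.*

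*(c) $\|P(I-T)X\|^2\le\lambda\sum_i\operatorname{rank}P_i$.*

*(d) $\lambda\sum_i\operatorname{tr}(Q_iT_i)\le J$ and $\sum_i\operatorname{tr}(Q_iF_i)\le J(1+J/\lambda)$.*

*(e) $J(TX,P)\le4J$.*

*Proof.* Let $\Gamma_i=(T_{<i}(I-T_i))^{1/2}$. Then
$$I-T=\sum_i\Gamma_i^2,\qquad \Sigma_i(\Gamma_iX)=F_i(I-T_i)=\lambda T_i.\tag{4}$$
Taking traces gives (a).

(b) We use induction on $i$. The matrices $F_{i\ell}$ and $F_i$ are positive linear functions of $T_{<i}$, and $T_i=I-(I+F_i/\lambda)^{-1}$. This gives monotonicity and $F_i\preceq\Sigma_i(X)$. By induction, $T_{<i}$ is positive definite on the product of the ranges of the earlier covariances, and it tends to the identity there as $\lambda\to0$. Hence $F_i$ has the range of $\Sigma_i(X)$ and tends to $\Sigma_i(X)$, and $T_i$ tends to the projector onto that range.

(c) Let $Z=PZ$ be a data set of norm one. The mode-$i$ unfolding of $\Gamma_iX$ has spectral norm at most $\sqrt\lambda$, and that of $\Gamma_iZ$ has rank at most $\operatorname{rank}P_i$. Thus
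$$\langle(I-T)X,Z\rangle=\sum_i\langle\Gamma_iX,\Gamma_iZ\rangle\le\sum_i\sqrt{\lambda\operatorname{rank}P_i}\,\|\Gamma_iZ\|.$$
Apply Cauchy–Schwarz and $\sum_i\|\Gamma_iZ\|^2\le1$.

(d) Let the columns of $\Omega$ be an orthonormal basis of the range of $Q_i$, and put $\tilde F_i=\Omega^TF_i\Omega$. The Schur complement inequality gives
$$(F_i+\lambda I)^{-1}\succeq\Omega(\tilde F_i+\lambda I)^{-1}\Omega^T.\tag{5}$$
Let $\Xi$ be the mode-$i$ unfolding of $T_{<i}^{1/2}(I-P)X$. Since $Q_iP=0$, we have $\Omega^T\Xi\Xi^T\Omega=\tilde F_i$. Also $\|\Gamma_i(I-P)X\|^2=\lambda\operatorname{tr}(\Xi^T(F_i+\lambda I)^{-1}\Xi)$. Eqs.(4,5) therefore give
$$J\ge\lambda\sum_i\operatorname{tr}\big(\tilde F_i(\tilde F_i+\lambda I)^{-1}\big).$$
Eq.(5) also implies $\Omega^TT_i\Omega\preceq\tilde F_i(\tilde F_i+\lambda I)^{-1}$, which proves the first claim. The second follows because the eigenvalues of $\tilde F_i$ are at most $J$, by Eq.(1).

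(e) Apply the factors of $T$ one at a time. At step $i$, use the orthogonal splitting $I-P=(I-P_{\ne i})+P_{\ne i}Q_i$. The first part commutes with the contraction $T_i$, so its contribution does not increase. Before the step, the second part has norm
$$\|P_{\ne i}Q_iT_{<i}X\|\le b_i:=\|Q_iP_{>i}X\|.$$
The step changes this norm by at most $e_i=\|Q_i(I-T_i)T_{<i}X\|$. Since $\Sigma_i(T_{<i}X)\preceq F_i$, we have $e_i^2\le\lambda\operatorname{tr}(Q_iT_i)$. Now $\sum b_i^2=J$ by Eq.(1), and $\sum e_i^2\le J$ by (d). The total increase of the error is at most $\sum_i(2b_ie_i+e_i^2)\le3J$. □

### 3.2. Importance scores

For vectors, $r_\ell(\lambda)/\lambda$ is the ridge leverage score and decreases in $\lambda$. For tensors it can increase, because shrinking one mode makes an item more important in another. The total increase is nevertheless small.

**Lemma 4** *If $\sum_i\operatorname{rank}\Sigma_i(X)\le M$, where $M\ge2$, then*
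$$\sum_\ell\sup_{\lambda>0}\frac{r_\ell(\lambda)}\lambda\le M(2+\log M).$$

*Proof.* Restrict each mode to the range of its covariance, and let $R_i=(F_i+\lambda I)^{-1}$. By Eq.(4), $r_\ell/\lambda=\sum_i\operatorname{tr}(F_{i\ell}R_i)$. With primes denoting derivatives in $\lambda$, Lemma 3(b) gives
$$(r_\ell/\lambda)'\le\sum_i\operatorname{tr}\big(F_{i\ell}R_i(-F_i')R_i\big),$$
and the right side is nonnegative. Integrate from any $\lambda_1>0$, sum over $\ell$, use $D(\lambda_1)\le M$, and let $\lambda_1\to0$. The sum in the lemma is then at most
$$M+\sum_i\int_0^\infty\operatorname{tr}\big(R_iF_iR_i(-F_i')\big)\,d\lambda .$$

The symmetric matrices $F_i$ are analytic in $\lambda>0$, so their eigenvalues and eigenvectors can be chosen analytic (Rellich's theorem [12]). There are at most $M$ eigenvalue branches $\mu(\lambda)$ in all. Each is nonincreasing and contributes $\int\mu(-\mu')(\mu+\lambda)^{-2}d\lambda$. If $\mu_0$ is its limit at zero, then
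$$\mu_0-\mu(\lambda)\le\|X\|^2-\operatorname{tr}F_i\le\langle X,(I-T)X\rangle\le\lambda M.$$
Its contribution is therefore at most
$$\int_0^{\mu_0}\frac{d\mu}{\mu+(\mu_0-\mu)/M}=\frac{M\log M}{M-1}\le1+\log M.\qquad\square$$

## 4. Concentration over all product projectors

### 4.1. Statement

Let $E_i\subseteq H_i$ be subspaces and let $E=H_0\otimes E_1\otimes\dots\otimes E_d$. Matrices on $E_i$, including inverses, are extended by zero to $H_i$. Given positive definite matrices $W_i$ on $E_i$, define a norm on $E$ by
$$N(Z)=\max_{S\ne\emptyset}\|W_S^{-1/2}Z\|.$$

**Proposition 5** *Let $M,q\ge1$ with $\sum_i\dim E_i\le M$. Let $Z_\ell,U_\ell\in E$, let $\mathcal C$ be a set of product projectors, and put $h_\ell(P)=\langle Z_\ell,(I-P)U_\ell\rangle$. Assume one of the following.*

*(a) Every $P\in\mathcal C$ satisfies $\sum_i\operatorname{tr}(W_iQ_i)\le q$ and*
$$\sum_\ell\Big[h_\ell(P)^2+N(Z_\ell)^2J(U_\ell,P)+N(U_\ell)^2J(Z_\ell,P)\Big]\le v.$$

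*(b) Every $P\in\mathcal C$ satisfies $\sum_i\operatorname{rank}P_i\le q$, and $\sum_\ell\|Z_\ell\|^2\|U_\ell\|^2\le v$.*

*Then, for independent uniform signs $\sigma_\ell$, with probability at least $1-\delta$,*
$$\sup_{P\in\mathcal C}\Big|\sum_\ell\sigma_\ell h_\ell(P)\Big|\lesssim\sqrt{v\,\big(q\log(2qM)+\log(2/\delta)\big)}.$$

### 4.2. Proof

A) *Exterior algebra.* A matrix $\Xi$ on $E_i$ acts on the exterior algebra $\bigwedge E_i$ by
$$\hat\Xi(x_1\wedge\dots\wedge x_r)=\sum_jx_1\wedge\dots\wedge\Xi x_j\wedge\dots\wedge x_r .$$
The map $\Xi\mapsto\hat\Xi$ is linear and commutes with transposition.

Let $0\preceq B\preceq I$ have orthonormal eigenvectors $e_a$ with eigenvalues $b_a$. Draw an index set $\alpha$ that contains each $a$ independently with probability $b_a$, and let $e_\alpha$ be the wedge product of the chosen vectors. Define $\omega_B(O)=\mathbb E\langle e_\alpha,Oe_\alpha\rangle$. This is a *state*, that is, an average of evaluations at unit vectors. Its expected degree $\mathbb E|\alpha|$ is $\operatorname{tr}B$. In the eigenbasis,
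$$\hat\Xi e_\alpha=\Big(\sum_{a\in\alpha}\Xi_{aa}\Big)e_\alpha+\sum_{a\notin\alpha,\,c\in\alpha}\pm\,\Xi_{ac}\,e_{(\alpha\setminus\{c\})\cup\{a\}} .$$
The terms are orthogonal, so
$$\omega_B(\hat\Xi)=\operatorname{tr}(B\Xi),\qquad\omega_B(\hat\Xi^T\hat\Xi)=(\operatorname{tr}B\Xi)^2+\operatorname{tr}\big(\Xi^T(I-B)\Xi B\big).\tag{6}$$

B) *One mode.* We construct a linear map $\theta_i$, independent of $P$ and commuting with transposition, and a state $\omega_i$ depending on $P_i$. For all matrices $\Xi$ on $E_i$ they will satisfy
$$\omega_i(\theta_i(\Xi))=\operatorname{tr}(P_i\Xi),\qquad\omega_i\big(\theta_i(\Xi)^T\theta_i(\Xi)\big)\le(\operatorname{tr}P_i\Xi)^2+\|L_i^{1/2}\Xi R_i^{1/2}\|_F^2 .\tag{7}$$

In case (a), take the tensor product of $m=\lceil q\rceil$ copies of $\bigwedge E_i$. Put each copy in the state $\omega_B$ with $B=W_i^{1/2}Q_iW_i^{1/2}/m$, which is allowed because $\operatorname{tr}B\le1$. Let $\theta_i(\Xi)$ be $(\operatorname{tr}\Xi)I$ minus the sum, over the copies, of the action of $W_i^{-1/2}\Xi W_i^{-1/2}$. Means and variances add over the copies. Eq.(6) and $I-B\preceq I$ thus give Eq.(7) with $L_i=W_i^{-1}$ and $R_i=Q_i$.

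In case (b), take $m=1$ and $\theta_i(\Xi)=\hat\Xi$, and let $B$ be the compression of $P_i$ to $E_i$. Then Eq.(7) holds with $L_i=Q_i$ and $R_i=P_i$.

In both cases the product state $\omega=\bigotimes_i\omega_i$ has expected total degree at most $q$.

C) *All modes.* For $Z,U\in E$ define
$$O=\langle Z,U\rangle I-(\operatorname{tr}_{H_0}\otimes\,\theta_1\otimes\dots\otimes\theta_d)(ZU^T).$$
This operator does not depend on $P$, and $\omega(O)=\langle Z,(I-P)U\rangle$.

The inequality in Eq.(7) compares two positive semidefinite quadratic forms, so it is preserved under tensor products. Expand the product of the right sides according to the set $S$ of modes in which the second term is chosen. Let $z_a$ and $u_c$ be the slices of $L_S^{1/2}Z$ and $R_S^{1/2}U$ obtained by fixing the indices of the modes in $S$. The term of $S$ is
$$\sum_{a,c}\langle z_a,P_{S^c}u_c\rangle^2\le\sum_a\|P_{S^c}z_a\|^2\sum_c\|P_{S^c}u_c\|^2 .$$
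The term of $S=\emptyset$ is the squared mean, and adding a multiple of $I$ does not change a variance. Hence
$$\omega(O^TO)\le\omega(O)^2+\sum_{S\ne\emptyset}\langle Z,L_SP_{S^c}Z\rangle\,\langle U,R_SP_{S^c}U\rangle.\tag{8}$$

By Eq.(1), the sum in Eq.(8) is at most $N(Z)^2J(U,P)$ in case (a), and at most $\|Z\|^2\|U\|^2$ in case (b). This is the step that removes the dependence on the order: the $2^d-1$ projectors $Q_SP_{S^c}$ add up to $I-P$.

Transposing $O$ exchanges $Z$ and $U$. Let $O_\ell$ be the symmetric part of the operator built from $Z_\ell,U_\ell$. Since $(O+O^T)^2\preceq2(O^TO+OO^T)$, every $P\in\mathcal C$ satisfies
$$\omega(O_\ell)=h_\ell(P),\qquad\sum_\ell\omega(O_\ell^2)\le2v .$$

D) *Matrix concentration.* We use the following consequence of Lieb's concavity theorem [19, §3]. For a fixed symmetric matrix $A$ and independent random symmetric matrices $A_\ell$,
$$\mathbb E\operatorname{tr}\exp\Big(A+\sum A_\ell\Big)\le\operatorname{tr}\exp\Big(A+\sum\log\mathbb Ee^{A_\ell}\Big).$$
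Let $\mathcal N$ be the total degree operator, let $s=\log(mM)$, and for $\beta>0$ put
$$\Psi=-s\mathcal N+\beta\sum_\ell\sigma_\ell O_\ell-\frac{\beta^2}2\sum_\ell O_\ell^2 .$$
Since $\log\cosh x\le x^2/2$,
$$\mathbb E\operatorname{tr}e^\Psi\le\operatorname{tr}e^{-s\mathcal N}\le(1+e^{-s})^{mM}\le e.$$
So with probability at least $1-\delta/2$, the largest eigenvalue of $\Psi$ is at most $1+\log(2/\delta)$. This event does not involve $P$. On it, evaluating $\Psi$ in the state of any $P\in\mathcal C$ gives
$$\sum_\ell\sigma_\ell h_\ell(P)\le\beta v+\frac{sq+1+\log(2/\delta)}\beta .$$
Choose $\beta$ to minimize the right side, and repeat with the signs reversed. □

## 5. Construction of the coreset

### 5.1. Algorithm

Discard zero items. While the current data set $X$ has $n>n_0$ items, perform the following round. By the choice of $C_0$, we may assume that $n/K$ exceeds any fixed constant.

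**Step-1: head and tail.** If $\sum_i\operatorname{rank}\Sigma_i(X)\le6K$, let $\Pi_i$ project onto the range of $\Sigma_i(X)$. Otherwise choose $\lambda$ such that the sweep of $X$ has $2K\le D\le3K$. This is possible by Lemma 3(a,b) and continuity. Let $\Pi_i$ project onto the eigenvectors of $T_i$ with eigenvalue at least $1/2$. In both cases put $\Pi=\bigotimes_i\Pi_i$, $Y=\Pi X$ and $V=X-Y$.

**Step-2: scores.** The *critical values* are the nonzero eigenvalues of the matrices $\Sigma_i(Y)$, together with $\|V\|^2$ if it is nonzero. Let $\Lambda$ be the set of integer powers of two within a factor $n^5$ of a critical value. Using the sweeps of $Y$, compute
$$\tau_\ell=\max_{\lambda\in\Lambda}\frac{r_\ell(\lambda)}\lambda+K\frac{\|V_\ell\|^2}{\|V\|^2},$$
omitting the last term if $V=0$. Call item $\ell$ *light* if $\tau_\ell\le\tau:=80K\log(2K)/n$.

**Step-3: halving.** Draw independent uniform signs $\sigma_\ell$ for the light items, and put $\sigma_\ell=0$ for the others. Replace $X_\ell$ by $\sqrt{1+\sigma_\ell}\,X_\ell$ and delete the zero items.

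The final weight of an item is the product of its factors $1+\sigma_\ell$.

### 5.2. Error of one round

Step-1 guarantees
$$\sum_i\operatorname{rank}\Sigma_i(Y)\le6K,\qquad\|V\|^2\le4J(X,P)\quad\text{for all }P\in\mathcal P_K.\tag{9}$$
This is clear in its first case. In the second, $\sum_i\operatorname{rank}\Pi_i\le2D$. Also $I-\Pi\preceq2(I-T)$, so Lemma 3(a,d) gives
$$\|V\|^2\le2\lambda D\le4\lambda(D-K)\le4\lambda\sum_i\operatorname{tr}(Q_iT_i)\le4J(X,P).$$
By Lemma 4, $\sum_\ell\tau_\ell\le6K(2+\log6K)+K\le40K\log(2K)$. Hence at least $n/2$ items are light.

**Proposition 6** *Let $t=\lceil\log_2(2K)\rceil$. With probability at least $1-1/n$, every $P\in\mathcal P_K$ satisfies*
$$\Big|\sum_\ell\sigma_\ell J(X_\ell,P)\Big|\lesssim t^2\sqrt{\tau\log n}\;J(X,P).$$

There is nothing to prove when $J(X,P)=0$. For a power of two $R$, let $\mathcal C_R$ be the set of $P\in\mathcal P_K$ with $9J(X,P)\le R<18J(X,P)$. We consider only nonempty classes. For $P\in\mathcal C_R$, Eq.(9) gives
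$$\|V\|^2\le R,\qquad J(Y,P)\le R.$$
Call $R$ *near* if it is within a factor $n^4$ of a critical value, and *far* otherwise. We treat the two cases in turn. Throughout, $E_i$ is the range of $\Sigma_i(Y)$, and bounds on individual items refer to light items.

### 5.3. Near scales

Fix a near $R$. For $0\le j\le t$, let $\lambda_j=2^{-j}R$. These numbers lie in $\Lambda$, and $R/(4K)\le\lambda_t\le R/(2K)$. A superscript $j$ will refer to the sweep of $Y$ at $\lambda_j$. Put
$$Y^j=T^jY,\qquad G_i=F_i^0+\sum_{j=0}^t\lambda_jT_i^j .$$
The matrix $G_i$ is positive definite on $E_i$. By Lemma 3(d,e), every $P\in\mathcal C_R$ satisfies
$$\sum_i\operatorname{tr}(F_i^0Q_i)\le2R,\qquad\sum_i\operatorname{tr}(G_iQ_i)\le(t+3)R,\qquad J(Y^j,P)\le4R.\tag{10}$$

**Lemma 7** *Let $W_i\succeq G_i/\lambda_j$ be positive definite on a subspace containing $E_i$. Then*
$$N(Y^u_\ell)^2\le2(t+1)\lambda_j\tau\qquad(0\le u\le j).$$
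*Moreover, $\|Y^j_\ell-Y^{j-1}_\ell\|^2\le2\lambda_j\tau$ for $j\ge1$, and $J(Y^0_\ell,P)\le2\lambda_0\tau$ for $P\in\mathcal C_R$.*

*Proof.* Let $\Delta^0=T^0$ and $\Delta^s=T^s-T^{s-1}$ for $s\ge1$. Fix a mode $i$, and put $G_{i,0}=F_i^0$ and $G_{i,s}=\lambda_sT_i^s$ for $s\ge1$. We claim that there are tensors $\xi_s$ with
$$\Delta^sY_\ell=(T^s_{\ne i})^{1/2}\,G_{i,s}^{1/2}\,\xi_s,\qquad\|\xi_s\|^2\le2\tau.\tag{11}$$

For $s\ge1$, monotonicity gives $0\preceq\Delta^s\preceq T^s$ and $\Delta^s\preceq I-T^{s-1}$. The first relation implies $(\Delta^s)^{1/2}=(T^s)^{1/2}C$ for a contraction $C$. The second implies
$$\langle Y_\ell,\Delta^sY_\ell\rangle\le r_\ell(\lambda_{s-1})\le2\lambda_s\tau .$$
So $\xi_s=\lambda_s^{-1/2}C(\Delta^s)^{1/2}Y_\ell$ satisfies Eq.(11). Since $\Delta^s\preceq I$, we also obtain the stated bound on $\|\Delta^sY_\ell\|^2$.

For $s=0$, take $\xi_0=(F_i^0)^{1/2}(F_i^0+RI)^{-1}(T^0_{\ne i})^{1/2}Y_\ell$. Then
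$$\|\xi_0\|^2\le\langle Y_\ell,T^0_{\ne i}(I-T_i^0)Y_\ell\rangle/R\le r_\ell(R)/R\le\tau .$$
In particular $\|Q_iY^0_\ell\|^2\le\tau\operatorname{tr}(F_i^0Q_i)$. Summing over $i$ and using Eq.(10) bounds $J(Y^0_\ell,P)$.

Finally, let $S\ne\emptyset$, choose $i\in S$, and apply $W_S^{-1/2}$ to the sum of Eq.(11) over $s\le u$. In every other mode $i'\in S$, the matrix $W_{i'}^{-1/2}(T^s_{i'})^{1/2}$ is a contraction, because $\lambda_s\ge\lambda_j$. In mode $i$, the block row $(W_i^{-1/2}G_{i,s}^{1/2})_{s\le u}$ has squared norm at most $\lambda_j$, because $\sum_sG_{i,s}\preceq G_i$. Hence
$$\|W_S^{-1/2}Y^u_\ell\|^2\le\lambda_j\sum_{s\le u}\|\xi_s\|^2\le2(t+1)\lambda_j\tau.\qquad\square$$

*Reducing the dimension of the tail.* If $V\ne0$, run the sweep on $V$ with $\lambda=\|V\|^2/(7Kn^2)$, so that $D\le7Kn^2$. Obtain $A_i$ from $T_i$ by setting the eigenvalues below $1/n$ to zero. Put $A=\bigotimes_iA_i$ and $V'=AV$. Then $\sum_i\operatorname{rank}A_i\le n^4$ and $\|T-A\|\le1/n$. By Lemma 3(c),
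$$\|\bar P(V-V')\|\le2\sqrt R/n\qquad\text{for all }\bar P\in\mathcal P_{7K}.\tag{12}$$
If $V=0$, take $A_i=0$. In both cases $\|V'_\ell\|^2\le\|V_\ell\|^2\le\tau R/K\le4\lambda_t\tau$.

For $P\in\mathcal C_R$, let $\bar P_i$ project onto $E_i+\operatorname{range}P_i$. Then $\bar P\in\mathcal P_{7K}$, and $\bar P$ fixes $(I-P)Y$. Write $[Z,U]_\ell=\langle Z_\ell,(I-P)U_\ell\rangle$. Telescoping gives
$$\begin{aligned}J(X_\ell,P)={}&[Y^0,Y^0]_\ell+\sum_{j=1}^t[Y^j-Y^{j-1},\,Y^j+Y^{j-1}]_\ell\\&+[Y-Y^t,\,Y+Y^t]_\ell+2[V',Y]_\ell\\&+[V',V']_\ell+\big(\|V_\ell\|^2-\|V'_\ell\|^2\big)+\eta_\ell,\end{aligned}\tag{13}$$
where $\eta_\ell=2[V-V',Y]_\ell+\|PV'_\ell\|^2-\|PV_\ell\|^2$. Applying Eq.(12) to $\bar P$ and to $P$ gives $\sum_\ell|\eta_\ell|\le8R/n\le\sqrt\tau R$.

We show that the signed sum of each other term is $\lesssim t\sqrt{\tau\log n}\,R$, uniformly on $\mathcal C_R$, with failure probability at most $n^{-4}$. In every use of Proposition 5, $M$ and $q$ are at most $n^5$, so it suffices to check $vq\lesssim t^2\tau R^2$.

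A) *First line of Eq.(13).* For the term $[Z,U]$ of level $j\ge0$, use case (a) with $W_i=G_i/\lambda_j$. By Eq.(10), we may take $q=(t+3)R/\lambda_j$, and $J(Z,P)$ and $J(U,P)$ are at most $16R$. By Lemma 7,
$$N(Z_\ell)^2,\;N(U_\ell)^2\lesssim t\lambda_j\tau,\qquad h_\ell^2\le J(Z_\ell,P)J(U_\ell,P)\le2\lambda_j\tau J(U_\ell,P).$$
So $v\lesssim t\lambda_j\tau R$, as required.

B) *Second line.* In both terms, $U_\ell\in E$, $\|Z_\ell\|^2\le4\lambda_t\tau$ and $\|Z\|^2\le3R$. For $Z=Y-Y^t$, this follows from $\|Z_\ell\|^2\le r_\ell(\lambda_t)$ and Lemma 3(a).

Replace $P_i$ by $P_i'=I-Q_i'$, where $Q_i'=\bar P_i-P_i$. The projectors $P_i'$ and $P_i$ agree on $E_i$. So $h_\ell$, $J(U_\ell,P)$ and $\operatorname{tr}(G_iQ_i)$ are unchanged, while now $\sum_i\operatorname{rank}Q_i'\le6K$.

Use case (a) for the projectors $P'$, on the spaces $E_i+\operatorname{range}A_i$, with $W_i=G_i/\lambda_t+I$. We may take
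$$q=(t+3)R/\lambda_t+6K\lesssim tR/\lambda_t.$$
Since $W_i\succeq I$, the norm $N$ is at most the Euclidean norm. With Lemma 7 and $Y=Y^t+(Y-Y^t)$, this gives $N(Z_\ell)^2,N(U_\ell)^2\lesssim t\lambda_t\tau$. Finally, $J(Z,P')\le3R$, $J(U,P')\le9R$ and $h_\ell^2\le\|Z_\ell\|^2J(U_\ell,P')$. So again $v\lesssim t\lambda_t\tau R$.

C) *Third line.* The sum of $\|V_\ell\|^4$ over the light items is at most $\tau R^2/K$. For $[V',V']$, use case (b) on the ranges of the $A_i$, with $q=K$ and $v=\tau R^2/K$. The term $\|V_\ell\|^2-\|V'_\ell\|^2$ does not depend on $P$, and Hoeffding's inequality bounds its signed sum.

Adding these $t+5$ terms proves the bound of Proposition 6 on $\mathcal C_R$. There are $O(K\log n)$ near values of $R$, so the total failure probability is at most $1/(2n)$.

### 5.4. Far scales

The number of far scales is not bounded in terms of $n$. At these scales, however, the error is almost linear in the $Q_i$.

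Let $R$ be far and $P\in\mathcal C_R$. Then $\|V\|^2\le R/n^4$, and each eigenvalue of $\Sigma_i(Y)$ is either below $R/n^4$ or above $n^4R$. Let $\Pi_i'$ be the spectral projector for the large eigenvalues, and put $U=\Pi'Y$. Then
$$\|X-U\|^2=\|V\|^2+\|Y-U\|^2\le7KR/n^4\le R/n^3 .$$
It follows that $J(U,P)\le R$ and $\sum_\ell|J(X_\ell,P)-J(U_\ell,P)|\le R/n$.

By Eq.(1), $\operatorname{tr}(Q_i\Sigma_i(Y))\le R$, so $\|\Pi_i'Q_i\Pi_i'\|\le n^{-4}$. The commuting projectors $Q_i$ satisfy Bonferroni's inequalities
$$\sum_iQ_i-\sum_{i<i'}Q_iQ_{i'}\preceq I-P\preceq\sum_iQ_i .$$
With $a_\ell=\sum_i\|Q_iU_\ell\|^2$, we obtain $0\le a_\ell-J(U_\ell,P)\le dn^{-4}a_\ell$. Hence $\sum_\ell a_\ell\le2R$ and $\sum_\ell|J(X_\ell,P)-a_\ell|\le2R/n$. It remains to bound $\sum_\ell\sigma_\ell a_\ell$.

Put $\Sigma_i'=\Pi_i'\Sigma_i(Y)$. The difference $\Sigma_i'-\Sigma_i(U)$ is positive semidefinite and has trace at most $\|Y-U\|^2\le R$. The nonzero eigenvalues of $\Sigma_i'$ exceed $n^4R$, so $\Sigma_i'\preceq2\Sigma_i(U)$. On the range of $\Pi_i'$, define
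$$\rho_\ell=(\Sigma_i')^{-1/2}\,\Sigma_i(U_\ell)\,(\Sigma_i')^{-1/2}.$$
These matrices are positive semidefinite and sum to at most $I$.

The number $\lambda=\min\Lambda$ is below every critical value. The sweep of $Y$ at $\lambda$ satisfies $I-T\succeq I-T_i\succeq\lambda(\Sigma_i(Y)+\lambda I)^{-1}$. Therefore
$$\operatorname{tr}\rho_\ell\le2\langle Y_\ell,(\Sigma_i(Y)+\lambda I)^{-1}Y_\ell\rangle\le2r_\ell(\lambda)/\lambda\le2\tau .$$

For symmetric $p\times p$ matrices, [19, Theorem 4.1] states that
$$\Pr\Big(\Big\|\sum\sigma_\ell\rho_\ell\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2}{2\|\sum\rho_\ell^2\|}\Big).$$
Here the sums run over the light items, $p\le6K$ and $\|\sum\rho_\ell^2\|\le2\tau$. So $\|\sum\sigma_\ell\rho_\ell\|\lesssim\sqrt{\tau\log n}$ with probability at least $1-n^{-4}$.

As $R$ varies, the tuple $(\Pi_1',\dots,\Pi_d')$ takes at most $6K+1$ values. The estimate therefore holds for all far $R$ and all modes with probability at least $1-1/(2n)$. On that event,
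$$\Big|\sum_\ell\sigma_\ell a_\ell\Big|\lesssim\sqrt{\tau\log n}\sum_i\operatorname{tr}(Q_i\Sigma_i')\le4\sqrt{\tau\log n}\,R .$$
This completes the proof of Proposition 6. □

### 5.5. Proof of Theorem 1

By Hoeffding's inequality, a round deletes at least $n/5$ items with probability at least $1-1/n$. Call the round successful if this and Proposition 6 both hold. A successful round multiplies the error of each $P\in\mathcal P_K$ by a factor within $1\pm\varepsilon(n)$, where
$$\varepsilon(n)=C\sqrt{K\log^5(2K)\,\frac{\log n}{n}} .$$
Along successful rounds, the sizes exceed $n_0$ and shrink by a factor of at most $4/5$ each time. The probability that some round fails is therefore at most $10/n_0\le1/10$. The relative errors sum to $O(\varepsilon(n_0))$, which is at most $\varepsilon/3$ when $C_0$ is large enough. Multiplying the factors gives Eq.(2). □

## 6. Tightness and use of the bound

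### 6.1. Proof of Theorem 2

Let $m=\sum_i(k_i-1)$, which we may assume positive, and let $p=\lceil4/\varepsilon^2\rceil$. Assign $k_i-1$ *groups* to mode $i$. The space $H_i$ has an orthonormal basis consisting of a vector $o_i$ and, for each of its groups $g$, vectors $u_g,u_g',e_{g1},\dots,e_{gp}$.

There are $mp$ items. For a group $g$ of mode $i$, item $(g,a)$ is the rank-one tensor with factor $u_g+e_{ga}$ in mode $i$ and factor $o_{i'}$ in every other mode $i'$.

Choose a unit vector $v_g$ in the span of the vectors of each group. Let $P_i$ project onto the span of $o_i$ and the $v_g$ of mode $i$. Then $P_i$ has rank $k_i$, and item $(g,a)$ has error $2-\langle u_g+e_{ga},v_g\rangle^2$.

Suppose that the weights satisfy Eq.(2). Let $S_g$ be their support in group $g$, let $s_g=|S_g|$, and let $w_g$ be their sum in that group. Put $\mathcal B=\{g:w_g<p/2\}$.

First compare the choice $v_g=u_g$ for all $g$ with the choice that uses $u_g'$ on $\mathcal B$. The errors differ by one on the groups in $\mathcal B$ and agree elsewhere. Eq.(2) gives $\sum_{g\in\mathcal B}w_g\ge|\mathcal B|p-3\varepsilon mp$, so $|\mathcal B|\le6\varepsilon m\le m/2$.

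Next keep $v_g=u_g$ on $\mathcal B$, and compare the two choices
$$v_g^\pm=\frac1{\sqrt2}\Big(u_g\pm s_g^{-1/2}\sum_{a\in S_g}e_{ga}\Big)\qquad(g\notin\mathcal B).$$
The errors differ by $2/\sqrt{s_g}$ on $S_g$ for $g\notin\mathcal B$, and agree elsewhere. Both unweighted totals are at most $2mp$. Eq.(2) therefore gives
$$p\sum_{g\notin\mathcal B}s_g^{-1/2}\le\sum_{g\notin\mathcal B}\frac{2w_g}{\sqrt{s_g}}\le\sum_{g\notin\mathcal B}2\sqrt{s_g}+4\varepsilon mp\le5\varepsilon mp .$$
At least $m/2$ groups lie outside $\mathcal B$. By Jensen's inequality,
$$\sum_gs_g\ge\frac{(m/2)^3}{(5\varepsilon m)^2}=\frac m{200\varepsilon^2}.\qquad\square$$

### 6.2. Using the coreset to determine reduction parameters

Let $J^{opt}(k_1,\dots,k_d)$ be the optimal D-1 error of the data, and let $\tilde J^{opt}$ be the same quantity for the coreset. Minimizing in Eq.(2) gives the following.

**Corollary 8** *For all shapes with $k_1+\dots+k_d\le K$ simultaneously,*
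$$(1-\varepsilon)J^{opt}\le\tilde J^{opt}\le(1+\varepsilon)J^{opt}.$$
*Subspaces whose error on the coreset is within a factor $\alpha$ of optimal for their shape are within a factor $\alpha\frac{1+\varepsilon}{1-\varepsilon}$ of optimal on the full data.*

Thus one subset serves both for choosing the subspace sizes and for fitting the subspaces, with any solver. The cores of all the original items, which classification and clustering require, then follow by one projection per item. The corollary reduces the data; the remaining optimization is still nonconvex.

### 6.3. Time and space complexities

A successful run has $O(\log n)$ rounds. Each round consists of a one-dimensional search for $\lambda$ in Step-1 and $O(K\log n)$ sweeps on modes of total dimension at most $6K$. For the search, a geometric grid of ratio $3/2$ suffices, because $D$ is nonincreasing and $\lambda D$ is nondecreasing. The exterior algebras occur only in the analysis.

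| method | number of items kept |
|---|---|
| vectorize and apply [4] | $O(k_1k_2\cdots k_d/\varepsilon^2)$ |
| Theorem 1 | $O(K\varepsilon^{-2}\log^6(2K/\varepsilon))$ |
| worst-case lower bound, $\varepsilon\le1/12$ | $(K-d)/(200\varepsilon^2)$ |

Table 1. Coreset sizes for D-1 factorization, with $K=k_1+\dots+k_d$.

The comparison in Table 1 is asymptotic, and the constant $C_0$ has not been optimized.

### 6.4. Relation to HOSVD

If the data index is also compressed, to rank $r$, then all reconstructed items lie in one $r$-dimensional subspace, and a PCA coreset for rank $r$ applies. In D-1 factorization they can span $k_1\cdots k_d$ dimensions. By Theorem 2 with $d=1$, preserving the errors of all subspaces of that dimension can require $(k_1\cdots k_d-1)/(200\varepsilon^2)$ items. The saving in Theorem 1 therefore comes from the product structure of the subspaces.

## 7. Conclusion

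The squared reconstruction error of D-1 factorization, as a function of all subspaces of total size at most $K$, is determined within $1\pm\varepsilon$ by a weighted subset of about $K/\varepsilon^2$ data items. This holds for every data set and every order, and it is optimal up to logarithms when $K\ge2d$. We have not determined whether the logarithms can be removed, as they can for PCA, or whether a similar bound holds for the robust objective with unsquared norms.

## References

[1] A. Basu, J. Brakensiek, P. K. Kothari, and A. Putterman. Quantum cut sparsifiers. arXiv:2606.09728, 2026.

[2] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6), 2012.

[3] Y. Chen, S. Khanna, and A. Nagda. Near-linear size hypergraph cut sparsifiers. *FOCS*, 2020.

[4] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015.

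[5] M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.

[6] C. Ding, H. Huang, and D. Luo. Tensor reduction error analysis – applications to video compression and classification. *CVPR*, 2008.

[7] C. Ding and J. Ye. Two-dimensional singular value decomposition (2DSVD) for 2D maps and images. *SIAM Int'l Conf. Data Mining*, 2005.

[8] M. Fahrbach and M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693, 2025.

[9] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.

[10] D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: constant-size coresets for k-means, PCA and projective clustering. *SODA*, 2013.

[11] C. Haselby, M. A. Iwen, D. Needell, E. Rebrova, and W. Swartworth. Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements. arXiv:2308.13709, 2023.

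[12] T. Kato. *Perturbation Theory for Linear Operators*, Chapter II, §6. Springer, 1966.

[13] I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *J. Comput. System Sci.*, 69(3), 2004.

[14] E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.

[15] H. Lin, V. Mirrokni, and D. P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.

[16] H. Lu, K. N. Plataniotis, and A. N. Venetsanopoulos. MPCA: multilinear principal component analysis of tensor objects. *IEEE Trans. Neural Networks*, 19(1), 2008.

[17] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 16, 1970.

[18] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 108(2), 1990.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

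[20] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen. A new truncation strategy for the higher-order singular value decomposition. *SIAM J. Sci. Comput.*, 34(2), 2012.

[21] J. Yang, D. Zhang, A. F. Frangi, and J. Yang. Two-dimensional PCA: a new approach to appearance-based face representation and recognition. *IEEE Trans. Pattern Anal. Mach. Intell.*, 26(1), 2004.

[22] J. Ye. Generalized low rank approximations of matrices. *ICML*, 2004.
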